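# How Deep Must Weak Rankings Be? Tight Limits on Boosting Beyond Bipartite Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

RankBoost outputs a weighted sum of weak rankings. When the feedback is bipartite and the weak rankings have an edge over random guessing, such a sum can order the training data perfectly. We determine how far this guarantee extends to ratings on a scale of $k$ values. We assume that every split of the scale into low and high ratings is weakly learnable with edge $\gamma$, and we allow a sum of any number of decision trees of depth $d$. For $d=1$, which covers RankBoost with its standard weak learner, a perfect ranking is guaranteed to exist exactly when $1/2-\gamma<1/k$. For fixed $k\ge3$ and $\gamma\to0$, the worst-case depth needed for a perfect ranking is $\Theta(\gamma^{-\alpha})$ for odd $k$ and $\Theta(\gamma^{-\alpha}\log(1/\gamma))$ for even $k$, where $\alpha=1-2^{1-\lceil k/2\rceil}$. When $k$ is unrestricted and $\gamma\le1/4$, the worst-case depth needed to misorder at most a fraction $\varepsilon$ of the pairs is $\Theta(\log(1/\varepsilon)/\sqrt\gamma)$, for all $\varepsilon$ below a fixed power of $\gamma$. The last lower bound rests on a symmetrization lemma that avoids an arbitrary small set of exceptional instances.

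## 1. Introduction

Suppose that a user has rated four movies on a three-star scale, and that we wish to reproduce her preferences from the ratings of three other viewers.

| Movie | Viewer 1 | Viewer 2 | Viewer 3 | User |
|---|---|---|---|---|
| A | 1 | 1 | 3 | 1 |
| B | 1 | 2 | 2 | 2 |
| C | 3 | 2 | 2 | 2 |
| D | 3 | 1 | 3 | 3 |

The task looks easy, since two of the three viewers agree with the user on each movie. Yet every score $H$ that adds up separate contributions from the viewers satisfies $H(B)-H(A)=H(C)-H(D)$. No such score places B above A and also D above C.

The RankBoost algorithm of Freund, Iyer, Schapire and Singer (2003), run with their weak learner, produces scores of just this form. Their training bound shows that it quickly separates good movies from bad ones whenever that binary problem is weakly learnable. Their movie experiments, however, use six ratings. In this paper, we ask what survives of the guarantee on such a scale. We also allow the usual remedy of summing decision trees, as in LambdaMART (Burges, 2010). Our lower bounds concern the form of the final ranking, so they hold regardless of the number of rounds, the choice of weights, or the objective being minimized.

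Section 2 sets out the framework. Our standing assumption is that each question "is the rating greater than $a$?" can be answered by a weak ranking with error at most $\eta=1/2-\gamma$, under every distribution on the instances. All pairs with different ratings count equally in the loss.

In Section 3, we study the rankings available to RankBoost itself. With $k$ ratings, a perfect one is guaranteed to exist if and only if $\eta<1/k$. With no limit on $k$, the best loss that can be guaranteed is $\Theta(\eta)$. In the hard example a single viewer already has loss at most $2\eta$, so boosting gains only a constant factor.

In Section 4, we find the tree depth needed for a perfect ranking. For fixed $k$ and $\gamma\to0$, each additional rating changes its order of growth:

| Ratings | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Depth | $1$ | $\gamma^{-1/2}$ | $\gamma^{-1/2}\log\frac1\gamma$ | $\gamma^{-3/4}$ | $\gamma^{-3/4}\log\frac1\gamma$ | $\gamma^{-7/8}$ |

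For fixed $\gamma$ and $k\to\infty$, we obtain the depth together with its leading constant.

In Section 5, we permit errors and leave $k$ unrestricted. For $\gamma\le1/4$, the best loss guaranteed at depth $d$ is $\exp(-\Theta(d\sqrt\gamma))$, up to a factor polynomial in $\gamma$. The difficulty is that a nearly perfect ranking may give enormous scores to a few instances, which defeats the usual averaging arguments. We show how to average without using those instances.

Earlier analyses of ranking ensembles give margin and convergence bounds (Lin and Li, 2006; Rudin and Schapire, 2009) or describe the optimal unrestricted score (Uematsu and Lee, 2015). Qualitative obstacles to a single score are known. Our four movies violate the independence axiom of additive measurement (Krantz et al., 1971), and Waegeman and De Baets (2011) study when several bipartite rankers can be replaced by one. The expressive power of boosted binary classifiers has been quantified by Alon et al. (2021) and by da Cunha, Larsen and Zou (2026). We know of no earlier lower bound on the depth needed for ranking under a weak-learning assumption.

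Our methods come from the study of polynomials on the Boolean cube (Minsky and Papert, 1969; Nisan and Szegedy, 1994). Bounds on approximate degree do not apply directly, because a ranking is free to choose its own scale. The upper bound in Section 5 adapts a construction of Alman, Chan and Williams (2016) to two-sided approximation. The lower bound borrows from Aspnes et al. (1994) the idea of weighting by the square of a polynomial that vanishes on the errors. Srinivasan (2022) proves a related degree bound that tolerates errors on slices of the cube, for exact vanishing in positive characteristic.

## 2. A Formal Framework for Ranking from Ratings

A *problem* consists of a finite set $\mathcal X$ of instances, ranking features $f_i:\mathcal X\to\mathbb R$, and a nonconstant rating $y:\mathcal X\to\{1,\dots,k\}$. A pair $x_0,x_1$ is *crucial* if $y(x_0)<y(x_1)$. The *ranking loss* of $H:\mathcal X\to\mathbb R$ is the fraction of crucial pairs with $H(x_1)\le H(x_0)$. We call $H$ *perfect* if its loss is zero. Counting a tie as half an error would change the loss by at most a factor of two.

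A *weak ranking* is a thresholded feature $h(x)=[\![f_i(x)>\theta]\!]$. A ranking has *depth at most $d$* if it is a sum of decision trees of depth at most $d$, with weak rankings at the nodes and real numbers at the leaves. Equivalently, it is a polynomial of degree at most $d$ in the weak rankings. Since $\mathcal X$ is finite, this includes every sum of functions that each depend on at most $d$ features. RankBoost's final ranking has depth at most one.

For $1\le a<k$, *cut $a$* is the binary label $[\![y(x)>a]\!]$. Let $0<\gamma<1/2$, and write throughout
$$\eta=\tfrac12-\gamma,\qquad \delta=2\gamma .$$
A problem has *edge $\gamma$* if, for every cut and every distribution on $\mathcal X$, some weak ranking predicts the cut with error at most $\eta$.

Under this assumption RankBoost succeeds on each cut separately. Given a distribution on the pairs that cross a cut, apply the assumption to the even mixture of its two marginals. This yields a weak ranking with $\mathrm E[h(x_1)-h(x_0)]\ge2\gamma$. Theorem 1 and Section 3.2 of Freund et al. (2003) then bound the loss on that cut by $e^{-2\gamma^2T}$ after $T$ rounds.

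By the minimax theorem (see Freund and Schapire, 1996), the assumption is equivalent to the existence of *votes* $t_1,\dots,t_{k-1}$, each a convex combination of functions $2h-1$, such that
$$t_a(x)\in[\delta,1]\ \text{ if } y(x)>a,\qquad t_a(x)\in[-1,-\delta]\ \text{ if } y(x)\le a. \tag{1}$$
In particular, a problem has edge $\gamma$ if, on each instance, at least a fraction $1/2+\gamma$ of the features equal the rating.

We study two quantities.

- $d^*(k,\gamma)$ is the least $d$ such that every problem with $k$ ratings and edge $\gamma$ has a perfect ranking of depth at most $d$.
- $L(d,\gamma)$ is the supremum, over problems with edge $\gamma$ and any number of ratings, of the least loss attainable at depth at most $d$.

For upper bounds on $L$, it helps that a few cuts account for most of the pairs.

**Lemma 1** *For $0<\varepsilon\le1$, some set of at most $2/\varepsilon+2$ cuts separates all but a fraction $\varepsilon$ of the crucial pairs.*

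**Proof:** Let $M$ be the number of instances outside a largest rating class. Each instance is in at least $M$ crucial pairs, so there are at least $|\mathcal X|M/2$ such pairs. List these $M$ instances by rating and mark every $\lceil\varepsilon M\rceil$th one. Take the cuts adjacent to the largest class and to the rating of each marked instance. An unseparated crucial pair lies within one run of unmarked instances, so there are at most $\varepsilon M^2/2$ of them. ■

## 3. The Limits of RankBoost

In this section, we consider rankings of depth one, which have the form $H(x)=\sum_i g_i(f_i(x))$. Both lower bounds use the same example.

There are $n$ features. For all ratings $a,b$ and each $j\le n$, the instance $(a,b,j)$ has rating $a$. Feature $j$ gives it the value $b$, and every other feature gives it the value $a$. This problem has edge $\gamma$ whenever $1/n\le\eta$. Writing $G=\sum_i g_i$, we have
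$$\sum_{j=1}^n H(a,b,j)=(n-1)G(a)+G(b). \tag{2}$$

### 3.1 When a Perfect Ranking Exists

**Theorem 1** *For $k\ge2$, we have $d^*(k,\gamma)=1$ if and only if $\eta<1/k$.*

**Proof:** Let $H=\sum_a t_a$. Each vote differs from its sign by at most $2\eta$, in the direction of zero. Hence the scores of rating $a$ lie in
$$\big[\,2a-k-1-2\eta(a-1),\ \ 2a-k-1+2\eta(k-a)\,\big].$$
If $\eta<1/k$, consecutive intervals are separated by $2(1-k\eta)>0$.

If $\eta\ge1/k$, take the example with $n=k$. By (2), a perfect ranking satisfies
$$(k-1)G(a)+G(k)<(k-1)G(a+1)+G(1)$$
for each $a<k$. Summing over $a$ gives $0<0$. ■

### 3.2 The Best Possible Ranking Loss

**Theorem 2** *For $0<\eta<1/2$, we have $L(1,\gamma)=\Theta(\eta)$, with absolute constants.*

**Proof:** We first show that $L(1,\gamma)\le6\eta$, for which we may assume $\eta\le1/6$. Apply Lemma 1 with $\varepsilon=6\eta$, and merge the ratings that the chosen cuts do not separate. At most $1/(3\eta)+3<1/\eta$ ratings remain, and Theorem 1 orders them perfectly.

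For the lower bound, take the example with $n=\lceil1/\eta\rceil\ge3$ and $k=128000n$. For each $a$, add $kn$ copies of an instance $u_a$ of rating $a$ on which every feature equals $a$. These copies make up half of the $2k^2n$ instances, and $H(u_a)=G(a)$. Suppose that $H$ has loss at most $1/k$.

Let $\mu(x)$ be one plus the number of ratings $c\ne y(x)$ for which $H$ misorders $x$ and $u_c$. Counting misordered pairs gives $kn\sum_x(\mu(x)-1)\le|\mathcal X|^2/k$. Thus $\mu$ has average at most 3 on $\mathcal X$, and at most 6 on each half.

Let $\Gamma_1\le\dots\le\Gamma_k$ be the values $G(a)$ in sorted order. If $x$ has rating $a$, then
$$\Gamma_{a-\mu(x)}<H(x)<\Gamma_{a+\mu(x)}, \tag{3}$$
where each inequality holds if its index is in range.

Put $R=\Gamma_{0.8k}-\Gamma_{0.2k}$ and $\lambda=100R/k$. Call $a\in(0.4k,0.6k]$ *steep* if $\Gamma_{a+r}-\Gamma_{a-r}>\lambda r$ for some integer $1\le r\le k/10$. If $R=0$, nothing is steep. Otherwise, choose disjoint witnessing intervals $[a-r,a+r]$ greedily, longest first. Their radii sum to less than $R/\lambda$, and their threefold enlargements cover all steep ratings. In either case at most $0.07k$ ratings are steep.

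Now choose ratings $a\in(0.4k,0.6k]$, $b>0.9k$ and $b'\le0.1k$ independently and uniformly, and let
$$Z=\mu(u_b)+\mu(u_{b'})+\sum_{j}\big(\mu(a,b,j)+\mu(a,b',j)\big).$$
Then $\mathrm E Z\le120+600n\le640n$. So $Z\le1280n=k/100$ with probability at least $1/2$, whereas $a$ is steep with probability at most $0.35$. Fix a choice with $Z\le k/100$ and $a$ not steep. By (3), $G(b)-G(b')>R$. By (3) again, each $x=(a,b,j)$ or $(a,b',j)$ satisfies $|H(x)-\Gamma_a|\le\lambda\mu(x)$. Using (2),
$$R<G(b)-G(b')=\sum_j\big(H(a,b,j)-H(a,b',j)\big)\le\lambda Z\le R .$$
This contradiction shows that the loss exceeds $1/k=\Omega(\eta)$. ■

In this example, each crucial pair is ordered correctly by at least $n-2$ features. Thus the lower bound holds even though, under every distribution on crucial pairs, some single feature has loss at most $2\eta$.

## 4. The Depth of a Perfect Ranking

We next determine $d^*(k,\gamma)$ asymptotically. In Sections 4.1 and 4.2, $k\ge3$ is fixed, $\gamma$ is small, and constants may depend on $k$. Let
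$$m=\lceil k/2\rceil,\qquad m'=k+1-m,\qquad \alpha=1-2^{1-m}.$$
The middle ratings $m$ and $m'$ coincide when $k$ is odd. We write $T_N$ for the Chebyshev polynomial of degree $N$.

### 4.1 Constructing the Ranking

The idea is to let the scores grow rapidly as the rating moves away from the middle. For odd $N$, define
$$\psi_N(t)=\int_0^t\frac{T_N(u)^2}{u^2}\,du\ \Big/\int_0^1\frac{T_N(u)^2}{u^2}\,du .$$
This is an odd, increasing polynomial of degree $2N-1$ with $\psi_N(1)=1$. Since $|T_N(u)|=|\sin(N\arcsin u)|$, the integrand is at most $\min(N^2,u^{-2})$ on $[0,1]$ and at least $4N^2/\pi^2$ on $[0,1/N]$. Therefore
$$\psi_N(t)\ge Nt/5\qquad\text{for }0\le t\le1/N. \tag{4}$$

Let $\kappa=\delta^{-(1-\alpha)}$. Put $J_0=1$ for odd $k$ and $J_0=\lceil\log_4(k/\delta)\rceil$ for even $k$. For $1\le j<m$, let $N_j$ be the largest odd integer not exceeding $\kappa^{-2^j}/\delta$. The latter quantity is at least one, so $N_j$ is at least a third of it. For a large constant $C$, set
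$$J_j=\big\lceil C\kappa^{2^{j-1}}J_{j-1}\big\rceil,\qquad \varphi_j(t)=T_{J_j}\big(1+\psi_{N_j}(t)\big).$$
Then $J_j=O(J_0\kappa^{2^j-1})$, so $\varphi_j$ has degree $O(J_0/(\kappa\delta))=O(J_0\delta^{-\alpha})$.

On $[-1,0]$ we have $|\varphi_j|\le1$. For $x\in[0,1]$ we have $\frac12(1+\sqrt{2x})^J\le T_J(1+x)\le4^J$. Together with (4), this gives, on $[\delta,1]$,
$$4^{J_j}\ \ge\ \varphi_j\ \ge\ \tfrac12\exp\big(0.4\,J_j\sqrt{N_j\delta}\big)\ \ge\ \tfrac12e^{CJ_{j-1}/5}\ \ge\ 3k\,4^{J_{j-1}} .$$
Using the votes (1), define
$$H=[\![k\text{ even}]\!]\,\frac{k\,t_m}{\delta}+\sum_{j=1}^{m-1}\Big(\varphi_j(t_{m'+j-1})-\varphi_j(-t_{m-j})\Big).$$
On rating $m'+j$, where $j\ge0$, we have $|H|\le k4^{J_j}$. If $j\ge1$, we also have $H\ge3k4^{J_{j-1}}-k>k4^{J_{j-1}}$. So the ratings $m',\dots,k$ are ordered correctly, and by symmetry so are $1,\dots,m$. For even $k$, the first term has magnitude at least $k$ and separates ratings $m$ and $m'$, on which every other term has magnitude at most one. Hence $H$ is perfect, and $d^*(k,\gamma)=O(J_0\delta^{-\alpha})$.

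### 4.2 A Matching Lower Bound

We need to know how large a jump a polynomial can make across $[-\delta,\delta]$. The next lemma is proved in Appendix A. Part (b) is similar in spirit to the refined Markov inequality of Servedio, Tan and Thaler (2012).

**Lemma 2** *Let $p$ have degree at most $d$, where $d\ge1$ and $\delta d\le1/4$.*

*(a) If $|p(t)|\le M$ for $\delta\le|t|\le1$, then $|p|\le2M$ on $[-1,1]$ and $|p(\delta)-p(-\delta)|\le8\delta dM$.*

*(b) Let $\Lambda\ge1$. If $|p|\le1$ on $[-1,-\delta]$ and $|p|\le e^\Lambda$ on $[\delta,1]$, then*
$$|p(\delta)-p(-\delta)|\le4\big(e^{36\sqrt{\delta d\Lambda}}-1\big).$$
*For $\Lambda\ge d$, the hypothesis on $[\delta,1]$ is not needed.*

**The example.** Since $d^*$ is nonincreasing in $\gamma$, it suffices to treat rational $\delta$. Give each cut $a$ its own panel of $n$ binary features. If $z_a$ of them equal one, let $t_a=2z_a/n-1$. The instances are all feature assignments that satisfy (1) for some rating, which we assign to the instance. Choose $n$ so that $\delta$ lies on the grid of possible values of $t_a$, with more than $2d^2$ grid points in $[\delta,1]$. By Markov's inequality, a polynomial of degree $d$ bounded by $M$ on these points is bounded by $2M$ on $[\delta,1]$. The same holds on $[-1,-\delta]$.

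Suppose that $H$ is perfect and has depth at most $d$. Let $I_a$ be the smallest interval containing the scores of rating $a$, so that $I_1<\dots<I_k$. Averaging $H$ over permutations within each panel gives a polynomial $P(t_1,\dots,t_{k-1})$ of degree at most $d$ (Minsky and Papert, 1969). At a grid point of rating $a$, its value lies in $I_a$.

Let $v_a$ be the value of $P$ when the first $a-1$ arguments are $\delta$ and the rest are $-\delta$. For $a<b$, let $p_{ab}(t)$ be its value when arguments $a,\dots,b-1$ equal $t$, the earlier ones equal $\delta$, and the later ones equal $-\delta$. Then $p_{ab}(-\delta)=v_a$, $p_{ab}(\delta)=v_b$, and
$$|p_{ab}-v_a|\le2|I_a|\ \text{ on }[-1,-\delta],\qquad |p_{ab}-v_b|\le2|I_b|\ \text{ on }[\delta,1]. \tag{5}$$

**The middle ratings.** We may assume that $\delta d\le1/32$, since otherwise $d$ already exceeds the bound we seek. Let $S_j=v_{k-j}-v_{1+j}$ for $0\le j\le m-2$, and let $S=S_{m-2}$. Both $I_m$ and $I_{m'}$ lie in $[v_{m-1},v_{m'+1}]$, which has length $S$. Put $\sigma=S$ for odd $k$ and $\sigma=8\delta dS$ for even $k$. We claim that $v_{m'}-v_m\le S/2$ and that, for $a<m$ and $b>m'$,
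$$|p_{m'b}-v_{m'}|\le2\sigma\ \text{ on }[-1,-\delta],\qquad |p_{am}-v_m|\le2\sigma\ \text{ on }[\delta,1]. \tag{6}$$

For odd $k$ this follows from (5). For even $k$, start from any grid point of rating $m$ or $m'$ and vary only $t_m$. For $\delta\le|t_m|\le1$, the resulting polynomial stays within $S$ of the midpoint of $[v_{m-1},v_{m'+1}]$. By Lemma 2(a), its values at $\pm\delta$ differ by at most $\sigma$. Hence, at every grid point of rating $m'$ with $t_m=\delta$, the value of $P$ is within $\sigma$ of the left end of $I_{m'}$. Likewise, at every grid point of rating $m$ with $t_m=-\delta$, it is within $\sigma$ of the right end of $I_m$. Passing from the grid to the intervals gives (6). Also $v_{m'}-v_m\le\sigma\le S/2$.

**Working inward from the extremes.** Let $x_j=1+\ln(S_j/\sigma)\ge1$, and let $x_{-1}=d$. For $j\ge1$, Equation (5) gives
$$|p_{m',k-j}-v_{m'}|\le3S_{j-1}\le2\sigma e^{x_{j-1}}\qquad\text{on }[\delta,1].$$
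Thus, for every $0\le j\le m-2$, Lemma 2(b) applies to $(p_{m',k-j}-v_{m'})/(2\sigma)$ with $\Lambda=x_{j-1}$. Writing $s=36\sqrt{\delta dx_{j-1}}$, we get $v_{k-j}-v_{m'}\le8\sigma(e^s-1)$. The reflected argument gives the same bound for $v_m-v_{1+j}$. These two differences sum to at least $S_j/2$, so
$$1\le e^{x_j-1}\le32(e^s-1).$$
It follows that $s\ge\ln(33/32)$, and then that $x_j\le C\sqrt{\delta dx_{j-1}}$ for an absolute constant $C\ge1$. By induction, $x_j\le C^2d\,\delta^{1-2^{-j-1}}$. In particular,
$$1+\ln(S/\sigma)\le C^2d\,\delta^\alpha .$$
For odd $k$, the left side equals one. For even $k$, it exceeds $\ln(1/(8\delta d))$. This is $\Omega(\log(1/\delta))$ unless $d>\delta^{-(1+\alpha)/2}$, in which case $d$ is larger than required. Together with Section 4.1, this establishes the following.

**Theorem 3** *Fix $k\ge3$ and let $\alpha=1-2^{1-\lceil k/2\rceil}$. As $\gamma\to0$,*
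$$d^*(k,\gamma)=\begin{cases}\Theta(\gamma^{-\alpha})&\text{if $k$ is odd,}\\ \Theta(\gamma^{-\alpha}\log(1/\gamma))&\text{if $k$ is even,}\end{cases}$$
*with constants depending only on $k$.*

### 4.3 Long Rating Scales

When $k$ is large, the scores cannot grow rapidly at every step. We exploit this through a packing bound, which is used again in Section 5.

**Lemma 3** *Let $K,K'\ge1$. Suppose that closed intervals $I_1<\dots<I_k$ satisfy, for all $a<b$,*
$$\operatorname{dist}(I_a,I_b)\le K\max(|I_a|,|I_b|)\quad\text{and}\quad\operatorname{dist}(I_a,I_b)\le K'\min(|I_a|,|I_b|).$$
*Then $k\le2+(2K+2)(1+\log_2(3K'))$.*

**Proof:** Let $D=\operatorname{dist}(I_1,I_k)>0$. For $1<a<k$, we have $|I_a|\le D\le(2K'+1)|I_a|$. These lengths therefore fall into at most $1+\log_2(3K')$ classes of the form $(\omega,2\omega]$. If a class has $c\ge2$ members, the distance between its first and last is at least $(c-2)\omega$ and at most $2K\omega$. So $c\le2K+2$. ■

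**Theorem 4** *Fix $0<\gamma<1/2$. As $k\to\infty$,*
$$d^*(k,\gamma)=(2+o(1))\,\frac{\ln k}{\ln((1-\eta)/\eta)} .$$

**Proof:** Let $E_d$ be the least uniform error with which a polynomial of degree at most $d$ approximates $\operatorname{sign}t$ on $\delta\le|t|\le1$. Eremenko and Yuditskii (2007, Theorem 1) prove that
$$E_{2r+1}\sim\frac{1-\delta}{\sqrt{\pi\delta r}}\Big(\frac{1-\delta}{1+\delta}\Big)^r\qquad(r\to\infty).$$
Hence $\ln(1/E_d)\sim\frac d2\ln((1-\eta)/\eta)$. If $(k-1)E_d<1$, applying the best approximation to each vote and summing gives a perfect ranking.

For the lower bound, monotonicity and the continuity of the claimed constant let us take $\delta$ rational. Use the example of Section 4.2, for which (5) holds for all $k$ and $d$. Rescaling $p_{ab}$ so that $v_a$ and $v_b$ become $-1$ and $1$ shows that $v_b-v_a\le(4/E_d)\max(|I_a|,|I_b|)$. Extrapolating from either side, by inequality (10) of Appendix A, gives $v_b-v_a\le e^{O(d)}\min(|I_a|,|I_b|)$. Lemma 3 now yields $k=O(d/E_d)$, with constants depending on $\gamma$. ■

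## 5. Ranking Loss at a Given Depth

For small $\gamma$, the coefficient of $\ln k$ in Theorem 4 is about $1/(2\gamma)$. We now show that tolerating a small loss reduces the dependence on the edge to $1/\sqrt\gamma$, and no further. Throughout this section $\gamma\le1/4$, and all constants are absolute.

### 5.1 Constructing the Ranking

We use Theorem 1.2 of Alman and Williams (2015). For every symmetric Boolean function of $\nu$ bits, it provides a random integer polynomial of degree $O(\sqrt{\nu\log(1/\xi)})$ that equals the function, at each input, with probability at least $1-\xi$.

Given $0<\varepsilon\le1$, choose at most $4/\varepsilon$ cuts by Lemma 1, and let $\xi=\varepsilon^2/24$. Fix one of these cuts and let $t$ be its vote. Sample $\nu=\lceil2\ln(2/\xi)/\gamma\rceil$ weak rankings independently according to their weights in $t$, and let $\hat t$ be the average of $2h-1$ over the sample. By Hoeffding's inequality, $|\hat t(x)-t(x)|<\sqrt\gamma$ with probability at least $1-\xi$. Let $B_+$ and $B_-$ be the random polynomials for $[\![\hat t>\sqrt\gamma]\!]$ and $[\![\hat t<-\sqrt\gamma]\!]$.

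We also need a polynomial $A$ within $\xi$ of $\operatorname{sign}u$ for $\sqrt\gamma\le|u|\le1$. Let $N$ be the largest odd integer not exceeding $1/\sqrt\gamma$. By (4), $\psi_N\ge1/15$ on $[\sqrt\gamma,1]$. So we may take $A(u)$ to be the expected majority of $O(\log(1/\xi))$ independent signs of mean $\psi_N(u)$.

The function
$$B_+-B_-+(1-B_+-B_-)\,A\big(t/(2\sqrt\gamma)\big)$$
has depth $O(\log(1/\xi)/\sqrt\gamma)$. At each instance, it is within $\xi$ of $\operatorname{sign}t$ with probability at least $1-3\xi$. Indeed, suppose that the sample and both random polynomials are accurate. If $|\hat t|>\sqrt\gamma$, the function equals $\operatorname{sign}t$. Otherwise $2\gamma\le|t|\le2\sqrt\gamma$, and the guarantee for $A$ applies.

Let $H$ be the sum of these functions over the chosen cuts. At each instance, except with probability $\varepsilon/2$, it differs by less than one from the sum of the true signs. Its expected loss is therefore at most $2\varepsilon$. Thus some ranking of depth $O(\log(2/\varepsilon)/\sqrt\gamma)$ has loss at most $2\varepsilon$.

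### 5.2 Symmetrization with Exceptions

For $s\in\{0,1\}^n$, let $|s|$ be its number of ones. The uniform average of a polynomial over the slice $|s|=z$ is a polynomial in $z$ of no greater degree. The next lemma preserves this property on a band of slices while avoiding any prescribed set that is not too large.

**Lemma 4** *Let $0\le\ell\le n/2$, and let $\mathcal B\subseteq\{0,1\}^n$ have fewer than $\Delta=\binom n\ell-\binom n{\ell-1}$ elements. For $\ell\le z\le n-\ell$, there are probability distributions $\pi_z$ on $\{s:|s|=z\}\setminus\mathcal B$ with the following property. For every polynomial $F$ of degree $d$, the map $z\mapsto\mathrm E_{\pi_z}F$ agrees with a polynomial of degree at most $d$.*

**Proof:** For a matching $M=\{(i_1,j_1),\dots,(i_\ell,j_\ell)\}$ on $\{1,\dots,n\}$, let
$$Q_M(s)=\prod_{r=1}^{\ell}(s_{j_r}-s_{i_r}).$$
These are the standard harmonic polynomials (see Filmus and Mossel, 2019). Their span has dimension at least $\Delta$. To see this, note that by the ballot theorem there are $\Delta$ sets $\{j_1<\dots<j_\ell\}$ with $j_r\ge2r$ for all $r$. Each extends to a matching with $i_r<j_r$, and $\prod_r s_{j_r}$ is then the unique monomial of $Q_M$ with the largest sum of indices. These $\Delta$ polynomials are therefore independent.

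Consequently, the span contains a nonzero function $Q$ that vanishes on $\mathcal B$. We will take $\pi_z$ proportional to $Q^2$. Let $W=n-2\ell$. We claim that, for any two such matchings and any set $U$ of coordinates,
$$\sum_{|s|=z}Q_M(s)Q_{M'}(s)\prod_{i\in U}s_i=\binom W{z-\ell}\,q(z)\qquad(\ell\le z\le n-\ell), \tag{7}$$
where $q$ is a polynomial of degree at most $|U|$.

The multigraph $M\cup M'$ consists of even cycles and paths, where a doubled edge counts as a cycle and an isolated vertex as a path. It has $n$ vertices and $2\ell$ edges, so it has exactly $W$ paths. The product $Q_MQ_{M'}$ is nonzero precisely when $s$ alternates along every component. Complementing $s$ on a component changes the sign of the product precisely when that component is a path of odd length. Cycles and paths of odd length have equally many zeros and ones. A path of even length has either one extra zero or one extra one, and we call it *heavy* in the second case.

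If some path of odd length misses $U$, complementing it shows that the sum in (7) is zero. Suppose instead that $U$ meets all $o$ paths of odd length, as well as $u$ paths of even length. Requiring $s_i=1$ on $U$ is either impossible, in which case the sum is again zero, or determines $s$ on every component that meets $U$. Say that it makes $v$ of those $u$ paths heavy. The choices on the remaining components do not affect the sign, and
$$|s|=\ell+o/2+(\text{number of heavy paths}).$$
In particular, $o$ is even. Put $r=o+u\le|U|$ and $r'=o/2+v\le r$, and let $i=z-\ell$. The sum is a constant, independent of $z$, times
$$\binom{W-r}{i-r'}=\binom Wi\,\frac{(i)_{r'}\,(W-i)_{r-r'}}{(W)_r},$$
where $(x)_r$ denotes the falling factorial. This proves (7).

By linearity, $\sum_{|s|=z}Q^2F$ is $\binom W{z-\ell}$ times a polynomial of degree at most $d$. Taking $F=1$ gives $\sum_{|s|=z}Q^2=c\binom W{z-\ell}$ for a constant $c$. Since $Q$ is nonzero and vanishes on all slices outside the band, $c>0$. Dividing the two identities completes the proof. ■

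We will use the standard estimate
$$\binom ni\ge\frac{2^n}{n+1}\,e^{-(2i-n)^2/n}, \tag{8}$$
which follows from the entropy bound because relative entropy is at most $\chi^2$-divergence. Since $\Delta\ge\binom n\ell/(n+1)$, a band of width $W$ can avoid any set of density less than $e^{-W^2/n}/(n+1)^2$.

### 5.3 A Matching Lower Bound

Lemma 4 controls a polynomial only at integers, and these will be too few for Markov's inequality. We use the following discrete estimate instead. Its proof is in Appendix A.

**Lemma 5** *Let $\rho\ge2$ and $g\ge1$ be integers, and let $w=\rho g$. Let $p$ have degree at most $w-g$. Suppose that $p$ maps the integers of $[-w,-g]$ into an interval $I$, and those of $[g,w]$ into an interval $I'$. Then*
$$|p(g)-p(-g)|\le we^{O(g)}\max(|I|,|I'|)\quad\text{and}\quad|p(g)-p(-g)|\le4^w\min(|I|,|I'|).$$

**The example.** Given $d\ge1$, set
$$\rho=\lfloor1/\sqrt\gamma\rfloor,\qquad g=2\lceil d/\rho\rceil,\qquad w=\rho g,\qquad n=\rho^2g,\qquad k=\lceil w^2e^{Cg}\rceil,$$
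where $C$ is a large constant. Note that $n$ is even, $w\le n/2$, and $d\le w-g$.

The instances are the triples $(a,b,s)$ with $1\le a<b\le k$, $s\in\{0,1\}^n$, and $\big||s|-n/2\big|\ge g$. Feature $i$ equals $a$ if $s_i=0$ and $b$ if $s_i=1$. The rating is the value given by the majority of the features. That majority is a fraction at least $1/2+g/n\ge1/2+\gamma$, so the problem has edge $\gamma$.

**Discarding extreme scores.** Let $H$ have depth at most $d$. Put $\ell=n/2-w$, and let $\Delta$ be as in Lemma 4. By (8),
$$\Delta/2^n\ge e^{-4g}/(n+1)^2. \tag{9}$$
Each rating has at least $\binom n\ell\ge\Delta$ instances. From each, discard the $r$ highest-scoring and the $r$ lowest-scoring, where $r=\lceil\Delta/4\rceil-1$. Let $I_a$ be the smallest interval containing the remaining scores of rating $a$.

Suppose that $I_1<\dots<I_k$, and fix $a<b$. The score $H(a,b,s)$ is a polynomial in $s$ of degree at most $d$, and at most $4r<\Delta$ of these instances were discarded. Apply Lemma 4 with the discarded strings as $\mathcal B$, and shift the variable by $n/2$. This gives a polynomial of degree at most $d$ that maps the integers of $[-w,-g]$ into $I_a$ and those of $[g,w]$ into $I_b$.

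By Lemma 5, the intervals satisfy the hypotheses of Lemma 3 with $K=we^{O(g)}$ and $K'=4^w$. Hence $k\le w^2e^{O(g)}$, with an implied constant independent of $C$. For large $C$, this contradicts the choice of $k$.

**Counting errors.** It follows that $\max I_a\ge\min I_{a+1}$ for some $a$. There are then $r+1$ instances of rating $a$ that each score at least as high as $r+1$ instances of rating $a+1$. So at least $\Delta^2/16$ crucial pairs are misordered. Since $|\mathcal X|\le k^22^{n-1}$, Equation (9) shows that the loss is at least
$$\frac{\Delta^2}{2k^44^n}\ \ge\ \rho^{-16}e^{-O(g)}\ \ge\ \gamma^8e^{-O(g)} .$$
Finally, $g\le4d\sqrt\gamma+2$. Combining this with Section 5.1 gives our main result.

**Theorem 5** *There are absolute constants $c,C>0$ such that, for all $0<\gamma\le1/4$ and $d\ge1$,*
$$c\,\gamma^8e^{-Cd\sqrt\gamma}\ \le\ L(d,\gamma)\ \le\ Ce^{-cd\sqrt\gamma}.$$
*In particular, for $\varepsilon$ below a fixed power of $\gamma$, the least depth that guarantees loss at most $\varepsilon$ on every problem with edge $\gamma$ is $\Theta(\log(1/\varepsilon)/\sqrt\gamma)$.*

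## 6. Conclusion

We have measured, in the worst case, the cost of expressing graded preferences by a single sum when every cut is weakly learnable.

**The source of the obstacle.** The features contain all the information that is needed, since $\sum_a\operatorname{sign}t_a$ is always a perfect ranking. This rule solves each cut separately, in the manner of Frank and Hall (2001), and thresholds each vote before adding. The lower bounds measure the price of omitting that step. As they concern the training loss of every ranking of a given depth, more rounds or a different surrogate loss cannot remove them.

**Open questions.** Our upper bounds assert that certain rankings exist, and those of large depth may contain very many trees. The examples of Sections 4 and 5 are exponentially large in the number of features, and we do not know the best bounds for small samples. We have also not determined the depth needed when $\varepsilon$ is a constant and $\gamma\to0$, or when $k$ is fixed and a positive loss is allowed.

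## Appendix A. Estimates for Polynomials

We use three classical facts (see Borwein and Erdélyi, 1995). Let $q$ have degree at most $J$, with $|q|\le1$ on $[-1,1]$.

- Bernstein's inequality gives $|q'(t)|\le J/\sqrt{1-t^2}$ for $|t|<1$.
- The Bernstein–Walsh inequality gives $|q(z)|\le(|z|+\sqrt{|z|^2+1})^J\le e^{2J|z|}$ for complex $z$.
- The Markov inequalities give $|q^{(i)}|\le T_J^{(i)}(1)$ on $[-1,1]$.

Taylor expansion at 1 and the last of these show that, for $x\ge0$,
$$|q(1+x)-q(1)|\le T_J(1+x)-1\le e^{J\sqrt{2x}}-1. \tag{10}$$

**Proof of Lemma 2:** Let $\|p\|$ be the maximum of $|p|$ on $[-1,1]$. Bernstein's inequality gives $|p'|\le2d\|p\|$ on $[-\delta,\delta]$. So $\|p\|\le M+2\delta d\|p\|$, and hence $\|p\|\le2M$. Integrating $p'$ completes part (a).

For part (b), suppose that $r\ge4\delta$ and that $q$ has degree at most $J$, with $|q|\le1$ on $[-r,-\delta]$. Rescaling (10), with $x=4\delta/(r-\delta)$, gives
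$$|q(\delta)-q(-\delta)|\le\exp\Big(J\sqrt{32\delta/(3r)}\Big)-1. \tag{11}$$
If $\Lambda\ge d$, the result follows by taking $q=p$, $J=d$ and $r=1$.

Otherwise, put $r=\Lambda/d\in[4\delta,1)$ and $J=\lceil10\Lambda\rceil\le11\Lambda$. By part (a) and the Bernstein–Walsh inequality, $|p(z)|\le2e^{5\Lambda}$ on the circle $|z|=2r$. Let $q$ be the Taylor polynomial of $p$ at zero of degree $J$. Cauchy's estimates give
$$|p(t)-q(t)|\le2e^{5\Lambda}2^{-J}\,|t|/r\le|t|/r\qquad\text{for }|t|\le r .$$
Thus $|q|\le2$ on $[-r,-\delta]$. Writing $s=36\sqrt{\delta d\Lambda}$ and applying (11) to $q/2$, we obtain
$$|p(\delta)-p(-\delta)|\le2(e^s-1)+2\delta/r .$$
Since $\delta/r\le\delta d\le s\le e^s-1$, the result follows. ■

**Proof of Lemma 5:** For the second inequality, let $\nabla$ denote the backward difference. Newton's formula gives
$$p(g)-p(-g)=\sum_{j=1}^{w-g}\binom{2g+j-1}{j}\nabla^jp(-g).$$
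Here $|\nabla^jp(-g)|\le2^{j-1}|I|$, and the binomial coefficient is at most $2^{2g+j-1}$. So the sum has magnitude at most $4^w|I|$. The same holds for $I'$ by reflection.

For the first inequality, let $M=\max(|I|,|I'|)$, $q(u)=p(u+1)-p(u)$, and $V=\{-g,\dots,g-1\}$. Then $|q|\le M$ at the integers of $[-w,w-1]$ outside $V$. We bound $q(v)$ for each $v\in V$.

Let $N$ be the largest odd integer not exceeding $\rho/2$, so that $N\ge\rho/6$. Define polynomials
$$D(u)=\frac{T_N(x)}{Nx}\quad\text{with }x=\frac{u-v}{2w},\qquad\qquad R(u)=\prod_{v'\in V\setminus\{v\}}\big((u-v')D(u)\big).$$
We have $|D(v)|=1$, and $|D(u)|\le\min(1,12g/|u-v|)$ on $[-w,w-1]$. Since $|u-v'|\le|u-v|+2g$, it follows that $|R|\le(14g)^{2g-1}$ on this interval. On the other hand,
$$|R(v)|\ge g!\,(g-1)!\ge g^{2g-1}e^{-2g}.$$
The degree of $R$ is $(2g-1)N\le w-1$, so $Rq$ has degree less than $2w-1$. Its difference of order $2w-1$ therefore vanishes:
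$$\sum_{u=-w}^{w-1}(-1)^u\binom{2w-1}{u+w}R(u)q(u)=0 .$$
All terms with $u\in V\setminus\{v\}$ are zero. By (8), the binomial coefficient at $u=v$ is at least $2^{2w-1}e^{-2g}/(2w)$, while all the coefficients together sum to $2^{2w-1}$. Hence $|q(v)|\le we^{O(g)}M$. Summing over the $2g$ elements of $V$ bounds $|p(g)-p(-g)|$ as claimed. ■
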